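# Limits of randomized approximation for the bi-criteria weighted MAX-CUT problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study random cuts that approximate in expectation the separate optima of two weightings of a graph, with ratios $\alpha$ and $\beta$. Angel, Bampis and Gourvès reached $\alpha=\beta=0.54297$ in polynomial time, ruled out $\alpha=\beta>2/3$, and asked about unequal ratios. Assuming the Unique Games Conjecture and $\mathbf{NP}\ne\mathbf{RP}$, we determine the polynomial-time threshold for $\alpha$ at every $\beta\le1/8$. It is the value of a variational problem over mixtures of monotone functions of one variable, and it equals $0.8785\ldots-(0.6408\ldots)\beta^2+o(\beta^2)$ as $\beta\to0$. Under the same assumptions, the threshold for equal ratios lies between $0.6104$ and $0.6374$, although a random cut with both ratios $2/3$ always exists.

*Keywords:* Bi-criteria MAX-CUT; Ideal point; Inapproximability; Semidefinite programming

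## 1. Introduction

The MAX-CUT problem asks for a bipartition of the vertices of a weighted graph that separates as much edge weight as possible. Goemans and Williamson [8] approximate it with ratio $\alpha_0=0.87856\ldots$. Under Khot's Unique Games Conjecture (UGC) [9], every larger ratio is **NP**-hard to achieve [10,11]. A proof of UGC was announced in 2026 [13]; we keep it as an explicit hypothesis.

In the *bi-criteria* problem, each edge has a weight and a length. Angel, Bampis and Gourvès [2] compare a cut with the *ideal point*, whose coordinates are the maximum weight and the maximum length of a cut. Their randomized algorithm obtains a fraction $0.54297$ of each coordinate in expectation, and they give an instance on which no random cut exceeds $2/3$ on both. They close by asking for results with two different ratios.

Later work on *simultaneous* MAX-CUT takes a feasible cut as the reference and seeks a single cut that is nearly as good on every criterion. For a fixed number of criteria, Bhangale, Kopparty and Sachdeva [5] obtained ratio $1/2-\varepsilon$, and Bhangale et al. [4] obtained $0.8780$. Bhangale and Khot [3] showed under UGC that the threshold is below $\alpha_0$. With that reference, expected ratio $\alpha_0$ on all criteria is easy to obtain [4], so these results do not settle the questions of [2]. Salem, Tate and Eidenbenz [16] study random cuts under a maximin fairness objective. We know of no published improvement of the randomized bounds of [2].

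In this article we bound how far those results can be improved in polynomial time. Section 2 defines a function $\alpha^*$ by a Gaussian variational problem. Assuming UGC and $\mathbf{NP}\neq\mathbf{RP}$, we prove the following.

- If the ratio on the second criterion is $\beta\le1/8$, then the supremum of the achievable ratios on the first is exactly $\alpha^*(\beta)$.
- As $\beta\to0$, we have $\alpha^*(\beta)=\alpha_0-K\beta^2+o(\beta^2)$, with an explicit constant $K=0.6408\ldots$. Thus the ratio $\alpha_0$ on one criterion excludes every positive constant ratio on the other. Without a time bound, it is compatible with ratio $0.24$.
- The threshold for equal ratios lies between $2\alpha_0/(2+\alpha_0)=0.6104\ldots$ and $2\alpha_0/(1+2\alpha_0)=0.6373\ldots$.

The closest work in method is that of O'Donnell and Wu [12]. They match the RPR² rounding of Feige and Langberg [7] with a long code test for single-criterion MAX-CUT, and we borrow their combination of minimax and rearrangement. Raghavendra [15] gives a general correspondence of this kind for constraint satisfaction problems, which we do not use. Our hard instances are products of two copies of the graph of Khot et al. [10]. Our algorithm transforms vectors by tensor products before rounding, as in Krivine's method (see [1]). The new ingredient is a transformation that makes the product instances the worst case for the algorithm.

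Section 2 contains the definitions. The inapproximability result is proved in Section 3, and the matching algorithm is given in Section 4. Section 5 derives the explicit ratios, and Section 6 states what remains open.

## 2. Formalization and notation

Each edge $e$ of a graph $G=(V,E)$ has a weight $w_e\ge0$ and a length $l_e\ge0$. We write $W$ and $L$ for the total weight and length of a cut, and $OPTW$ and $OPTL$ for their maxima. For $\alpha,\beta\in[0,1]$, a random cut is *$(\alpha,\beta)$-expected approximate* if
$$\mathbb E W\ge\alpha\,OPTW\quad\text{and}\quad \mathbb E L\ge\beta\,OPTL.$$
The pair $(\alpha,\beta)$ is *achievable* if a randomized polynomial-time algorithm returns such a cut on every instance.

When running time is ignored, the three cuts used in [2] already give the answer.

**Proposition 1.** *Every instance has an $(\alpha,\beta)$-expected approximate random cut if and only if $2\alpha+\beta\le2$ and $\alpha+2\beta\le2$.*

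**Proof.** Let $R$ and $S$ be optimal cuts for $W$ and $L$, viewed as edge sets, and let $T$ be the cut $R\triangle S$. Each edge of $R\cup S$ lies in two of these three cuts, so a uniform choice gives $(2/3,2/3)$. Mixing with $R$ and $S$ gives the stated region. Conversely, a triangle with weights $(1,1,0)$ and lengths $(0,0,1)$ has $OPTW=2$, $OPTL=1$ and $W+L\le2$ for every cut. The other inequality is symmetric. □

Put $c(t)=(1-t)/2$. Then $\alpha_0$ is the minimum of $\arccos(t)/(\pi c(t))$ on $[-1,1)$. It is attained only at $t=-r_0$, where $r_0=0.6891\ldots$, and stationarity gives $\alpha_0=2/(\pi\sqrt{1-r_0^2})$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $H=2\Phi-1$. An *$s$-pair* is a jointly normal pair of standard variables with correlation $s$. For $|s|<1$ its density is
$$p_s(x,x')=\frac1{2\pi\sqrt{1-s^2}}\exp\Big(-\frac{x^2+x'^2-2sxx'}{2(1-s^2)}\Big).$$

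A *profile* is an odd non-decreasing function $\psi:\mathbb R\to[-\infty,\infty]$. It is *regular* if it is a smooth bijection of $\mathbb R$ with positive derivative. A *scheme* is a distribution on finitely many profiles, and it is regular if they all are. For a scheme, define
$$P(s,t)=\Pr\big[\operatorname{sgn}(X+\psi(Z))\ne\operatorname{sgn}(X'+\psi(Z'))\big],$$
where the profile $\psi$, the $s$-pair $(X,X')$ and the $t$-pair $(Z,Z')$ are independent.

Let $\mathcal R$ be the closure of the set of pairs $(\alpha,\beta)\in[0,1]^2$ for which some scheme satisfies
$$P(s,0)\ge\alpha\,c(s)\quad\text{and}\quad P(1,t)\ge\beta\,c(t)\qquad\text{for all }s,t\in[-1,0].\tag{1}$$
The profile equal to $+\infty$ on $(0,\infty)$ shows that $(1/2,\alpha_0)\in\mathcal R$. For $0\le\beta\le\alpha_0$ we may therefore define the non-increasing function
$$\alpha^*(\beta)=\max\{\alpha:(\alpha,\beta)\in\mathcal R\}.$$

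**Lemma 1.** *The function $P$ of any scheme has the following properties.*

(a) *$P(s,t)=\frac12-\frac12\sum_{i,j\ge0}a_{ij}s^it^j$, where the $a_{ij}$ are non-negative, sum to $1$, and vanish when $i+j$ is even.*

(b) *$P$ is a uniform limit of the functions of regular schemes.*

(c) *For $|s|<1$, we have $-\partial_sP=2\,\mathbb E\,p_s(\psi(Z),\psi(Z'))$, where $p_s$ vanishes at infinite arguments. For a regular scheme and $|t|<1$, we have $-\partial_tP=2\,\mathbb E\,p_t(\psi^{-1}(X),\psi^{-1}(X'))$.*

(d) *$P$ is non-increasing in each variable and is $(1/\pi)$-Lipschitz in each of $\arccos s$ and $\arccos t$.*

**Proof.** For (a), expand the odd function $\operatorname{sgn}(x+\psi(z))$ in Hermite polynomials, and let $a_{ij}$ be the mean of the squared coefficients over the scheme.

For (b), truncate $\psi$ to $[-n,n]$, convolve it with a normal density of standard deviation $1/n$, and add $z/n$. The resulting sign functions converge almost everywhere, and this makes $P$ converge uniformly.

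The first formula in (c) follows from Plackett's identity [14],
$$\frac{d}{ds}\mathbb E[\operatorname{sgn}(X+a)\operatorname{sgn}(X'+b)]=4p_s(a,b).$$
The second follows because $\operatorname{sgn}(x+\psi(z))=\operatorname{sgn}(z+\psi^{-1}(x))$. Finally, (d) follows from (b), (c) and $0\le 2p_s\le1/(\pi\sqrt{1-s^2})$. □

For a single profile, put $F(x)=\mathbb E\operatorname{sgn}(x+\psi(Z))$. This is an odd non-decreasing function with values in $[-1,1]$. Every such function arises up to a null set: choose $\psi$ so that $\psi(Z)$ has the symmetric law on $[-\infty,\infty]$ with distribution function $(1+F)/2$.

Write $\langle F,F\rangle_s=\mathbb E F(X)F(X')$ for an $s$-pair. For a $t$-pair and $m=H(z)$, put $\Lambda_t(m)=\Pr[\operatorname{sgn}(Z+z)\ne\operatorname{sgn}(Z'+z)]$. Conditioning on $X$ and $X'$ gives
$$P(s,0)=\tfrac12(1-\langle F,F\rangle_s),\qquad P(1,t)=\mathbb E\Lambda_t(F(X)).\tag{2}$$

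**Lemma 2.** *For $-1<t\le0$, the function $\Lambda_t$ is even, concave and $1$-Lipschitz on $[-1,1]$. Moreover, $\Lambda_t(m)\le(1-m^2)\arccos(t)/\pi$.*

**Proof.** We have $\Lambda_t(H(z))=2\Phi(z)-2\Pr[Z\le z,Z'\le z]$. Differentiation gives $\Lambda_t'(H(z))=-H(kz)$, where $k=\sqrt{(1-t)/(1+t)}\ge1$. This proves the first sentence.

Let $d(m)=(1-m^2)\arccos(t)/\pi-\Lambda_t(m)$, so that $d(0)=d(1)=d'(0)=0$. The function $-\Lambda_t''(H(z))=k\varphi(kz)/\varphi(z)$ is non-increasing for $z\ge0$. Hence $d'$ is concave on $[0,1]$, so it is first non-negative and then non-positive. Thus $d\ge0$. □

## 3. An inapproximability result

**Theorem 1.** *Assume UGC and $\mathbf{NP}\ne\mathbf{RP}$. Then every achievable pair belongs to $\mathcal R$.*

We use UGC in the following form. A unique game consists of a bipartite graph with sides $A,B$ and a permutation $\pi_{ab}$ of $\{1,\dots,q\}$ for each edge $ab$. A labeling $\ell$ satisfies $ab$ if $\ell(a)=\pi_{ab}(\ell(b))$. The value of the game is the largest fraction of edges satisfied by a labeling. UGC states that for every $\delta>0$ there is a $q$ for which it is **NP**-hard to distinguish value at least $1-\delta$ from value at most $\delta$.

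For functions on $\{-1,1\}^q$, write $\langle u,v\rangle_s=\mathbb E\,u(x)v(x')$, where the pairs $(x_i,x_i')$ are independent pairs of uniform signs with correlation $s$. The degree-$k$ influence of coordinate $i$ on $u$ is $\sum_{I\ni i,\,|I|\le k}\hat u(I)^2$. Its *full* influence is the same sum without the bound on $|I|$. Call $u$ *$(k,\theta)$-flat* if all its degree-$k$ influences are below $\theta$. Put $\Gamma_s(a,b)=\Pr[\Phi(X)\le a,\Phi(X')\le b]$ for an $s$-pair.

We need the following case of a theorem of Dinur, Mossel and Regev [6, Theorem 3.1], which extends [11]. For $0<|s|<1$ and $\varepsilon'>0$, there are $k$ and $\theta>0$, independent of $q$, such that all $(k,\theta)$-flat $u,v:\{-1,1\}^q\to[0,1]$ satisfy
$$\Gamma_{-|s|}(\mathbb Eu,\mathbb Ev)-\varepsilon'\le\langle u,v\rangle_s\le\Gamma_{|s|}(\mathbb Eu,\mathbb Ev)+\varepsilon'.\tag{3}$$

Let $N\subset(-1,0)$ be finite, and let $\lambda_s,\mu_t\ge0$ $(s,t\in N)$ have total sum $1$. Put $\Lambda=\sum_t\mu_t\Lambda_t$. For a $[-1,1]$-valued function $g$ on the cube or on the Gaussian line, define
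$$J(g)=\sum_{s\in N}\lambda_s\frac{1-\langle g,g\rangle_s}2+\mathbb E\Lambda(g)\in[0,1].$$
Let $J^*$ be the supremum of $J(F)$ over odd non-decreasing $F:\mathbb R\to[-1,1]$.

**Lemma 3.** *For every $\varepsilon>0$ there are $k$ and $\theta>0$, independent of $q$, such that every $(k,\theta)$-flat $g:\{-1,1\}^q\to[-1,1]$ satisfies*

(a) *$\frac12(1-\langle g,g\rangle_t)\le\Lambda_t(\mathbb Eg)+\varepsilon$ for all $t\in N$;*

(b) *$J(g)\le J^*+\varepsilon$.*

**Proof.** Part (a) is the lower bound in (3) applied to $u=v=(1+g)/2$.

For (b), first replace $g$ by its odd part. This removes only non-negative terms from $\langle g,g\rangle_s=\sum_I s^{|I|}\hat g(I)^2$. It does not decrease $\mathbb E\Lambda(g)$, because $\Lambda$ is even and concave. So $J$ does not decrease.

Next apply the noise operator that multiplies $\hat g(I)$ by $\gamma^{|I|}$, where $\gamma<1$. By Jensen's inequality, $\mathbb E\Lambda(g)$ does not decrease. Each $\langle g,g\rangle_s$ changes by at most $\sup_j|s|^j(1-\gamma^{2j})$, which is below $\varepsilon/3$ for a suitable $\gamma$. Now $g$ is odd and its full influences are at most $\theta+\gamma^{2k}$.

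Fix an integer $m\ge6/\varepsilon$. For $1\le j\le m$, let $u_j$ be the truncation of $m(g+1)/2-(j-1)$ to $[0,1]$. Then $g=-1+\frac2m\sum_ju_j$. Truncation does not increase differences, so the full influences of $u_j$ are at most $m^2(\theta+\gamma^{2k})/4$. Choose $k$ and $\theta$ so that (3) applies to all the $u_j$, at every correlation $|s|$ with $s\in N$, with $\varepsilon'=\varepsilon/12$.

Define $x_j\in[-\infty,\infty]$ by $\Pr[X>x_j]=\mathbb Eu_j$, and put
$$F(x)=-1+\frac2m\sum_j\mathbf 1[x>x_j].$$
This function is non-decreasing. It is odd almost everywhere, since $\mathbb Eu_j+\mathbb Eu_{m+1-j}=1$. The upper bound in (3) gives $\langle g,g\rangle_{|s|}\le\langle F,F\rangle_{|s|}+\varepsilon/3$. Both functions are odd, so
$$-\langle g,g\rangle_s\le-\langle F,F\rangle_s+\varepsilon/3\qquad(s\in N).$$

Finally, $F(X)$ has the law of $-1+\frac2m\sum_j\mathbf 1[U<u_j(x)]$, where $U$ is uniform on $[0,1]$ and independent of $x$. This variable is within $2/m$ of $g(x)$. Hence $\mathbb E\Lambda(g)\le\mathbb E\Lambda(F)+\varepsilon/3$, and (b) follows. □

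**Proof of Theorem 1.** Let $(\alpha,\beta)\notin\mathcal R$.

*Choice of parameters.* The set $\mathcal R$ is closed and $c\ge1/2$ on $[-1,0]$. So there is an $\eta>0$ such that every scheme violates some inequality in (1) by at least $2\eta$. By Lemma 1(d), there is a finite set $N\subset(-1,0)$ of rationals such that every scheme violates an inequality at a point of $N$ by at least $\eta$.

Consider the vectors with coordinates $P(s,0)-\alpha c(s)$ and $P(1,t)-\beta c(t)$, for $s,t\in N$. They form a bounded convex set, which misses the open orthant where all coordinates exceed $-\eta$. A separating hyperplane gives non-negative multipliers $\lambda_s,\mu_t$ of sum $1$ for which the weighted sum of the coordinates is always at most $-\eta$. A small perturbation makes the multipliers rational and keeps this sum below $-\eta/2$. By (2),
$$J^*<\alpha C_1+\beta C_2,\qquad\text{where } C_1=\sum_s\lambda_sc(s),\quad C_2=\sum_t\mu_tc(t).$$
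Choose $\varepsilon>0$ with $J^*+6\varepsilon\le\alpha C_1+\beta C_2$. Take $k,\theta$ from Lemma 3, and take $\delta<\min\{\varepsilon/4,\ \varepsilon\theta^2/(4k)\}$.

*The instance.* Given a unique game, put $\Omega=B\times\{-1,1\}^q$. Throughout, $a\in A$ is drawn with probability proportional to its degree. Let $\mathcal D_s$ be the distribution of the pair
$$\big((b,x\circ\pi_{ab}),\ (b',x'\circ\pi_{ab'})\big),$$
where $b,b'$ are independent random neighbors of $a$, and $x,x'$ are uniform with coordinatewise correlation $s$. This is the construction of [10]. Both marginals equal a distribution $\nu$ that does not depend on $s$.

Our graph has vertex set $\Omega\times\Omega$.

- For each $s\in N$, distribute weight $\lambda_s$ according to the law of the edge $\{(\omega,\sigma),(\omega',\sigma')\}$. Here $(\omega,\omega')\sim\mathcal D_s$, and $\sigma,\sigma'\sim\nu$ are drawn independently.
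- For each $t\in N$, distribute length $\mu_t$ according to the law of the edge $\{(\omega,\sigma),(\omega,\sigma')\}$. Here $\omega\sim\nu$, and independently $(\sigma,\sigma')\sim\mathcal D_t$.

Loops are never cut and are deleted. The construction takes polynomial time, and $W+L\le1$ for every cut.

*Games of value at least $1-\delta$.* For an optimal labeling $\ell$, the function $(b,x)\mapsto x_{\ell(b)}$ separates a pair drawn from $\mathcal D_s$ with probability at least $c(s)-2\delta$. Applying it to the first or to the second coordinate gives
$$OPTW\ge C_1-2\delta,\qquad OPTL\ge C_2-2\delta.$$

*Games of value at most $\delta$.* For $g:\Omega\to[-1,1]$, put $g_a(x)=\mathbb E_b\,g(b,x\circ\pi_{ab})$, where $b$ is a random neighbor of $a$. Then $\mathbb E_{\mathcal D_s}g(\omega)g(\omega')=\mathbb E_a\langle g_a,g_a\rangle_s$.

For every such $g$, the function $g_a$ is $(k,\theta)$-flat with probability at least $1-\varepsilon$. We recall the argument of [10]. If $g_a$ is not flat, label $a$ by a coordinate $i$ of degree-$k$ influence at least $\theta$. By convexity, at least a fraction $\theta/2$ of its neighbors $b$ have degree-$k$ influence at least $\theta/2$ at coordinate $\pi_{ab}^{-1}(i)$ of $g(b,\cdot)$. Each $b$ has at most $2k/\theta$ coordinates with such influence; label it by a random one, if there is any. If flatness failed with probability above $\varepsilon$, this would satisfy an expected fraction at least $\varepsilon\theta^2/(4k)>\delta$ of the edges.

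Now take any cut $f:\Omega\times\Omega\to\{-1,1\}$ and put $h(\omega)=\mathbb E_{\sigma\sim\nu}f(\omega,\sigma)$. Then
$$W=\sum_s\lambda_s\,\mathbb E_a\frac{1-\langle h_a,h_a\rangle_s}2.$$
Fix $\omega$ and put $g=f(\omega,\cdot)$. By Lemma 3(a) and concavity, $g$ separates a pair from $\mathcal D_t$ with probability at most
$$\mathbb E_a\Lambda_t(\mathbb Eg_a)+2\varepsilon\le\Lambda_t(h(\omega))+2\varepsilon.$$
A second use of concavity gives
$$L\le\mathbb E_\nu\Lambda(h)+2\varepsilon\le\mathbb E_a\mathbb E_x\Lambda(h_a(x))+2\varepsilon.$$
By Lemma 3(b), every cut therefore satisfies $W+L\le\mathbb E_aJ(h_a)+2\varepsilon\le J^*+4\varepsilon$.

On games of value at least $1-\delta$, an $(\alpha,\beta)$-expected approximation algorithm has $\mathbb E(W+L)\ge J^*+5\varepsilon$. It then exceeds $J^*+4\varepsilon$ with probability at least $\varepsilon$. On games of value at most $\delta$ it never does. If it runs in polynomial time, repetition gives $\mathbf{NP}=\mathbf{RP}$. □

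## 4. A randomized approximation algorithm

**Theorem 2.** *For every $0\le\beta\le1/8$ and every $0\le\alpha<\alpha^*(\beta)$, the pair $(\alpha,\beta)$ is achievable.*

Condition (1) controls $P$ only on two segments of the square $[-1,1]^2$. An edge of an arbitrary instance can correspond to any point of the square. We correlate the variables $Z$ in such a way that these two segments suffice.

Fix a regular scheme satisfying (1). Increase $\alpha$, if necessary, to
$$\alpha=\min_{s\in[-1,0]}P(s,0)/c(s).$$
Let $r\in[0,1]$ be the largest number such that the minimum is attained at $s=-r$, and put
$$\kappa(s)=\Big(\frac{s+r}{1+r}\Big)^2\in[0,1]\qquad(-1\le s\le1).$$
The algorithm is given in Table 1.

**Table 1.** The algorithm **Tensor-Round**

| Step | Operation |
|---|---|
| Input | $G$, $w$ and $l$; the scheme and $r$ are fixed |
| 1 | Find unit vectors $\mathbf x_v$ maximizing $\sum_{uv\in E}w_{uv}\,c(\mathbf x_u\cdot\mathbf x_v)$ |
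| 2 | Find unit vectors $\mathbf y_v$ maximizing $\sum_{uv\in E}l_{uv}\,c(\mathbf y_u\cdot\mathbf y_v)$ |
| 3 | Put $\tilde{\mathbf x}_v=(\mathbf x_v,\sqrt r)/\sqrt{1+r}$ and $\mathbf z_v=\tilde{\mathbf x}_v\otimes\tilde{\mathbf x}_v\otimes\mathbf y_v$ |
| 4 | Independently draw $\psi$ from the scheme and standard Gaussian vectors $\mathbf g,\mathbf g'$ |
| 5 | Return the cut $v\mapsto\operatorname{sgn}(\mathbf g\cdot\mathbf x_v+\psi(\mathbf g'\cdot\mathbf z_v))$ |

An edge with $\mathbf x_u\cdot\mathbf x_v=s$ and $\mathbf y_u\cdot\mathbf y_v=t$ is cut with probability $P(s,\kappa(s)t)$. The double zero of $\kappa$ at $-r$ protects the first criterion.

**Lemma 4.** *We have $r\ge1/2$, and $P(s,\kappa(s)t)\ge\alpha c(s)$ for all $s,t\in[-1,1]$.*

**Proof.** Put $A(\rho)=\sum_{i\text{ odd}}a_{i0}\rho^i$. Then $P(-\rho,0)/c(-\rho)=(1+A(\rho))/(1+\rho)$. The derivative of this ratio has the sign of
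$$\sum_{i\text{ odd}}a_{i0}\,\rho^{i-1}\big(i+(i-1)\rho\big)-1.$$
For $0\le\rho\le1/2$, the coefficient of $a_{i0}$ is at most $(3i-1)/2^i\le1$. The ratio is thus non-increasing on $[0,1/2]$, and $r\ge1/2$.

The function $g(\rho)=1+A(\rho)-\alpha(1+\rho)$ is non-negative on $[0,1]$ and vanishes at $r$. If $r<1$, then $g'(r)=0$. If $r=1$, then the left derivative $g'(1)$ is finite and non-positive. Expanding each monomial gives
$$g(\rho)=g'(r)(\rho-r)+(\rho-r)^2h(\rho),\qquad h(\rho)=\sum_{i\ge3}a_{i0}\sum_{j=0}^{i-2}(j+1)r^j\rho^{i-2-j}.$$
We have $h(\rho)\ge h(0)$. Using also $1-\rho\ge(1-\rho)^2$ when $r=1$, we obtain in both cases
$$g(\rho)\ge g(0)(\rho-r)^2/r^2\ge(1-\alpha)(\rho-r)^2.$$

The inequality $g(1)\ge0$ gives $\sum_{i\ge0,\,j\ge1}a_{ij}=1-A(1)\le2(1-\alpha)$. Hence, for $s=-\rho\le0$,
$$2\big(P(s,0)-P(s,\kappa(s)t)\big)\le2(1-\alpha)\kappa(s)\le\tfrac89(1-\alpha)(\rho-r)^2\le g(\rho).$$
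Since $g(\rho)=2(P(s,0)-\alpha c(s))$, this proves the claim for $s\le0$.

For $s\ge0$ we have $P(s,\kappa(s)t)\ge P(s,\kappa(s))$. The polynomial $\kappa$ has non-negative coefficients, so $P(s,\kappa(s))$ is concave on $[0,1]$ by Lemma 1(a). It is at least $\alpha/2$ at $s=0$ and equals $0$ at $s=1$. It is therefore at least $\alpha c(s)$. □

For the second criterion, we show that the two partial derivatives of $P$ cannot both be small.

**Lemma 5.** *Consider a regular scheme and $0\le s,\tau<1$. Let $-D_1$ and $-D_2$ be the partial derivatives of $P$ at $(s,-\tau)$. Then*
$$(1+\tau)D_1+D_2\ge\frac3{4\pi}\quad\text{if }\tau\le s,\qquad D_1+(1+s)D_2\ge\frac3{4\pi}\quad\text{if }s\le\tau.$$

**Proof.** By linearity, it suffices to treat one profile. Replacing $\psi$ by $\psi^{-1}$ exchanges the arguments of $P$, and $P(-s,-t)=1-P(s,t)$. So the second inequality follows from the first. Assume $\tau\le s$, and put $d=1-\tau^2$.

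By Lemma 1(c),
$$D_1=2\iint p_s(x,x')p_{-\tau}(z,z')\,dz\,dz',\qquad D_2=2\iint p_s(x,x')p_{-\tau}(z,z')\,dx\,dx',$$
where $(x,z)$ and $(x',z')$ run over the curve $x=\psi(z)$. From $2zz'\le z^2+z'^2$ we get
$$p_{-\tau}(z,z')\ge\frac{k(z)k(z')}{2\pi\sqrt d},\qquad k(z)=e^{-(1+\tau)z^2/(2d)}.$$
Every finite positive measure $\mu$ of compact support satisfies
$$\iint p_s\,d\mu\,d\mu\ \ge\ \iint p_\tau\,d\mu\,d\mu\ \ge\ \frac1{2\pi\sqrt d}\Big(\int e^{-x^2/(2d)}\,d\mu\Big)^2.$$
Indeed, Mehler's formula writes the first integral as $\sum_is^i(\int h_i\varphi\,d\mu)^2$, where the $h_i$ are the orthonormal Hermite polynomials. This proves the first inequality. For the second, expand $e^{\tau xx'/d}$ in powers; every term integrates to a non-negative number, and we keep the constant term.

By monotone convergence, the inequalities apply to the measures $k(z)\,dz$ and $k(z)\,dx$ on the curve, projected to the $x$-axis. Rescale by $\xi=x/\sqrt d$ and $\zeta=z\sqrt{(1+\tau)/d}$. The curve becomes $\xi=\chi(\zeta)$ for a regular profile $\chi$, and we obtain
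$$(1+\tau)D_1\ge I_1^2/\pi,\qquad D_2\ge I_2^2/\pi,$$
where $I_1=\mathbb Ee^{-\chi(Z)^2/2}$ and $I_2=\mathbb Ee^{-\chi^{-1}(X)^2/2}$. It remains to prove $I_1^2+I_2^2\ge3/4$.

Take $X,Z$ independent and standard normal. Let $Y$ be the indicator of $|\chi(Z)|<|X|$, and put $m=\mathbb EY$. Its conditional expectations are
$$u=\mathbb E[Y\mid Z]=1-H(|\chi(Z)|),\qquad v=\mathbb E[Y\mid X]=H(|\chi^{-1}(X)|).$$
The square $[-a,a]^2$ contains the disc of radius $a$. Comparing their Gaussian measures gives $e^{-a^2/2}\ge1-H(a)^2$. Therefore
$$I_1\ge1-(1-m)^2-\operatorname{Var}u,\qquad I_2\ge1-m^2-\operatorname{Var}v.$$
The variables $u-m$ and $v-m$ are projections of $Y-m$ onto orthogonal subspaces, so $\operatorname{Var}u+\operatorname{Var}v\le m(1-m)$. It follows that
$$I_1\ge m,\qquad I_2\ge1-m,\qquad I_1+I_2\ge1+m(1-m).$$
Let $M=\max\{I_1,I_2\}$. Since $M\ge\max\{m,1-m\}$, we have $m(1-m)\ge M(1-M)$, and hence $\min\{I_1,I_2\}\ge1-M^2\ge0$. Thus $I_1^2+I_2^2\ge M^2+(1-M^2)^2\ge3/4$. □

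**Lemma 6.** *If $\beta\le1/8$, then $P(s,\kappa(s)t)\ge\beta c(t)$ for all $s,t\in[-1,1]$.*

**Proof.** For $t\ge0$, monotonicity gives $P(s,\kappa(s)t)\ge P(1,t)$. The function $P(1,t)$ is concave on $[0,1]$, is at least $\beta/2$ at $0$, and vanishes at $1$. This settles the case $t\ge0$.

Suppose that $P(s,\kappa(s)t)-\beta c(t)$ has a negative minimum over the square, attained at $(s,t)$. Then $t<0$. Also $s<1$, by (1) and $\kappa(1)=1$. Since $P(0,0)=1/2$, Lemma 1(d) gives
$$\tfrac18>P(s,\kappa(s)t)\ge P(s,0)\ge\min\{\tfrac12,\ \arccos(s)/\pi\}.$$
So $s>\cos(\pi/8)>0.92$. Put $y=(s+r)/(1+r)$. As $r\ge1/2$, we have
$$0.94<y<1,\qquad\kappa(s)=y^2,\qquad\kappa'(s)\le4y/3.$$

Let $\tau=y^2|t|<1$, and define $D_1,D_2$ as in Lemma 5. At the minimum, the derivative in $s$ vanishes and the right derivative in $t$ is non-negative. These conditions read $D_1=\kappa'(s)|t|D_2$ and $y^2D_2\le\beta/2$. Hence
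$$D_1\le\frac1{12y},\qquad D_2\le\frac1{16y^2}.$$
Consequently,
$$(1+\tau)D_1+D_2\le\frac{1+y^2}{12y}+\frac1{16y^2}<0.238,\qquad D_1+(1+s)D_2\le\frac1{12y}+\frac1{8y^2}<0.231.$$
For the numerical bounds, both functions of $y$ decrease on $(0,1]$, so it suffices to evaluate them at $0.94$. Since $3/(4\pi)>0.2387$, this contradicts Lemma 5. □

**Proof of Theorem 2.** By the definition of $\mathcal R$ and Lemma 1(b), some regular scheme satisfies (1) with a pair $(\alpha',\beta')$ arbitrarily close to $(\alpha^*(\beta),\beta)$ and with $\beta'\le1/8$. Run **Tensor-Round** with this scheme. By Lemmas 4 and 6, each edge is cut with probability at least $\max\{\alpha'c(s),\beta'c(t)\}$. The semidefinite programs in Steps 1 and 2 have values at least $OPTW$ and $OPTL$. The output is therefore $(\alpha',\beta')$-expected approximate.

The scheme does not depend on the instance. We may replace its profiles by rational step functions, and its probabilities and $r$ by rationals. We may also solve the programs and sample the Gaussians to finite precision. This changes the two expectations by arbitrarily small fractions of the total weight and length. Each optimum is at least half of its total, so both ratios change by arbitrarily little.

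Finally, return a uniformly random cut with a small probability. That cut has ratios $(1/2,1/2)$ and $\beta<1/2$. This restores the second ratio to $\beta$ while keeping the first above the prescribed value. □

Theorems 1 and 2 together give the threshold.

**Corollary 1.** *Assume UGC and $\mathbf{NP}\ne\mathbf{RP}$. For $0\le\beta\le1/8$, the supremum of the $\alpha$ for which $(\alpha,\beta)$ is achievable equals $\alpha^*(\beta)$.*

### 4.1. Discussion

The constant $1/8$ comes from Lemma 6, and we do not claim that it is the largest possible. That lemma holds for every $\beta$ if all profiles of the scheme satisfy $\psi'\le\sqrt3/2$. In that case Lemma 1(c) gives $|\partial_tP|\le\frac34|\partial_sP|$. Since $|\kappa'|\le4/3$, the function $P(s,\kappa(s)t)$ is then non-increasing in $s$, and so is at least $P(1,t)$. We do not know for which $\beta$ such schemes approach $\alpha^*(\beta)$.

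## 5. Explicit ratios

We first compute the price of a small guarantee on the second criterion.

**Theorem 3.** *As $\beta\to0$,*
$$\alpha^*(\beta)=\alpha_0-K\beta^2+o(\beta^2),\qquad K=\frac{\pi r_0}{2(1+r_0)}=0.6408\ldots.$$

**Proof.** Put $c_0=c(-r_0)$, $b_0=\sqrt{c_0}$ and $k_0=r_0/(\pi\sqrt{1-r_0^2})=\alpha_0r_0/2$. Then $K=\pi r_0/(4c_0)$. The definition of $\alpha_0$ says that $\frac2\pi\arcsin b\ge\alpha_0b^2$ on $[0,1]$, with equality at $b_0$. Let $t_0\in(-1,0)$ satisfy $c(t_0)=b_0$.

For a $t$-pair with $t\le0$, put $e_t(z)=\mathbb E[\operatorname{sgn}(Z-Z')\mid Z=z]$. This function is odd, non-decreasing and bounded by $1$. The correlation of $Z$ with $Z-Z'$ is $\sqrt{c(t)}$. Sheppard's formula for the correlation of Gaussian signs therefore gives $\mathbb E\,e_te_{t_0}=\frac2\pi\arcsin\sqrt{c(t)b_0}$. Hence
$$\mathbb E\,e_te_{t_0}\ge\alpha_0b_0\,c(t),\qquad\mathbb E\,e_{t_0}^2=\alpha_0c_0.\tag{4}$$
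Every bounded non-decreasing $g$ satisfies $\mathbb E|g(Z)-g(Z')|=2\,\mathbb E\,g(Z)e_t(Z)$. In particular, for a single profile,
$$P(1,t)=\mathbb E\,|\Phi(\psi(Z))-\Phi(\psi(Z'))|=\mathbb E\,H(\psi(Z))e_t(Z).\tag{5}$$

Let $Y,Y'$ be independent copies of $\psi(Z)$. By Lemma 1(c), the loss against hyperplane rounding is
$$\Delta(\rho):=\frac{\arccos(-\rho)}\pi-P(-\rho,0)=\int_0^\rho\frac{\mathbb E[1-e^{-Q_\sigma}]}{\pi\sqrt{1-\sigma^2}}\,d\sigma,\qquad Q_\sigma=\frac{Y^2+Y'^2+2\sigma YY'}{2(1-\sigma^2)}.\tag{6}$$
Here $Q_\sigma=\infty$ if $Y$ or $Y'$ is infinite.

*Lower bound.* Take $\psi=\delta e_{t_0}$ with $\delta\to0$. By (4) and (5),
$$P(1,t)\ge\varphi(\delta)\,\mathbb E|\psi(Z)-\psi(Z')|\ge\beta_\delta\,c(t),\qquad\beta_\delta=2\varphi(\delta)\delta\alpha_0b_0.$$
The variance $v=\mathbb EY^2=\delta^2\alpha_0c_0$ satisfies $v=(1+o(1))\pi\beta_\delta^2/(2\alpha_0)$. Since $1-e^{-Q}\le Q$ and $\mathbb EQ_\sigma=v/(1-\sigma^2)$, formula (6) gives $\Delta(\rho)\le v\rho/(\pi\sqrt{1-\rho^2})$ for $\rho<1$.

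Also $\Delta\to0$ uniformly on $[0,1]$, so the minimizers of $P(-\rho,0)/c(-\rho)$ tend to $r_0$. The minimum is thus at least
$$\alpha_0-(1+o(1))\,k_0v/c_0=\alpha_0-(1+o(1))K\beta_\delta^2.$$
As $\beta_\delta$ takes all small positive values, the lower bound follows.

*Upper bound.* Fix a small $h>0$. For an arbitrary profile, put $p=\Pr[|Y|>h]$ and $v=\mathbb E[Y^2\mathbf 1_{|Y|\le h}]$. All constants in the $O(\cdot)$ terms below are absolute.

Since $Q_\sigma\ge Y^2/2$, the event $|Y|>h$ contributes at least $d_hp$ to $\Delta(r_0)$, where $d_h>0$ depends only on $h$. On the event $|Y|,|Y'|\le h$, we have $1-e^{-Q_\sigma}\ge(1-O(h^2))Q_\sigma$ for $\sigma\le r_0$. The term $YY'$ has mean zero on that event, by symmetry. Therefore
$$\Delta(r_0)\ge d_hp+(1-O(h^2))(1-p)k_0v.$$
By (4), (5), the bound $|H(y)|\le\sqrt{2/\pi}\,|y|$ and the Cauchy–Schwarz inequality,
$$P(1,t_0)\le p+\sqrt{2\alpha_0c_0v/\pi}.$$

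We claim that, for $0<\lambda\le d_hh^2$,
$$\lambda P(1,t_0)-\Delta(r_0)\le(1+O(h^2))\,\frac{\lambda^2c_0}{\pi r_0}.\tag{7}$$
If $p>h^2$, the left side is negative. Otherwise it is at most $\lambda\sqrt{2\alpha_0c_0v/\pi}-(1-O(h^2))k_0v$, and maximizing over $v$ gives (7).

Averaging extends (7) to schemes. A scheme satisfying (1) has $P(1,t_0)\ge\beta b_0$ and $\Delta(r_0)\le(\alpha_0-\alpha)c_0$. So every $(\alpha,\beta)\in\mathcal R$ satisfies
$$(\alpha_0-\alpha)c_0\ge\lambda\beta b_0-(1+O(h^2))\frac{\lambda^2c_0}{\pi r_0}.$$
For small $\beta>0$ we may take $\lambda=\pi r_0\beta/(2b_0)$. This gives $\alpha_0-\alpha\ge(1-O(h^2))K\beta^2$. As $h$ is arbitrary, the proof is complete. □

**Corollary 2.** *Assume UGC and $\mathbf{NP}\ne\mathbf{RP}$. Then $(\alpha_0,\beta)$ is not achievable for any $\beta>0$.*

**Proof.** We may decrease $\beta$ until Theorem 3 gives $\alpha^*(\beta)<\alpha_0$. Theorem 1 then applies. □

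Proposition 1 allows $\beta\le2(1-\alpha)$. In polynomial time, this bound loses a factor $\alpha_0$.

**Theorem 4.** *Assume UGC and $\mathbf{NP}\ne\mathbf{RP}$. Every achievable pair satisfies $\beta\le2\alpha_0(1-\alpha)$. The supremum $\rho^*$ of the $\rho$ for which $(\rho,\rho)$ is achievable satisfies*
$$0.6104\ldots=\frac{2\alpha_0}{2+\alpha_0}\le\rho^*\le\frac{2\alpha_0}{1+2\alpha_0}=0.6373\ldots.$$
*The lower bound is unconditional.*

**Proof.** For a single profile, (2) gives $P(-1,0)=(1+\mathbb EF^2)/2$. By (2) and Lemma 2,
$$P(1,-r_0)\le\alpha_0c(-r_0)(1-\mathbb EF^2)=2\alpha_0c(-r_0)\big(1-P(-1,0)\big).$$
This inequality passes to schemes by averaging. Hence $\beta\le2\alpha_0(1-\alpha)$ throughout $\mathcal R$, and Theorem 1 gives both upper bounds.

For the lower bound, round the vectors of Steps 1 and 2 of Table 1 by independent random hyperplanes, obtaining cuts $R$ and $S$. Put $p=\alpha_0/(2+\alpha_0)<1/3$. Return $R$, $S$ or $R\triangle S$ with probabilities $p$, $p$ and $1-2p$.

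An edge with inner products $s,t$ lies in $R$ with probability $a=\arccos(s)/\pi\ge\alpha_0c(s)$, and in $S$ with probability $b=\arccos(t)/\pi$. It is cut with probability
$$p(a+b)+(1-2p)(a+b-2ab),$$
which is affine in $b$. At $b=0$ this equals $(1-p)a\ge2p\,c(s)$. At $b=1$ it equals $2p+(1-3p)(1-a)\ge2p$. So it is always at least $2p\,c(s)$, and by symmetry at least $2p\,c(t)$. Up to an arbitrarily small numerical error, both ratios are at least $2p$. □

## 6. Concluding remarks

Under UGC and $\mathbf{NP}\ne\mathbf{RP}$, the polynomial-time trade-off is now determined whenever one of the two ratios is at most $1/8$. Under the same assumptions, the bound $2/3$ of [2] cannot be approached in polynomial time. The exact threshold for equal ratios remains open.

Some restriction on $\beta$ in Theorem 2 is necessary under these assumptions. Indeed, $(1/2,\alpha_0)\in\mathcal R$, while Corollary 2, with the criteria exchanged, excludes every pair $(\alpha,\alpha_0)$ with $\alpha>0$. We do not know the largest $\beta$ up to which $\alpha^*(\beta)$ is the threshold.

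## References

[1] N. Alon, A. Naor, Approximating the cut-norm via Grothendieck's inequality, SIAM J. Comput. 35 (2006) 787–803.

[2] E. Angel, E. Bampis, L. Gourvès, Approximation algorithms for the bi-criteria weighted MAX-CUT problem, Discrete Appl. Math. 154 (2006) 1685–1692.

[3] A. Bhangale, S. Khot, Simultaneous Max-Cut is harder to approximate than Max-Cut, in: Proceedings of CCC, 2020.

[4] A. Bhangale, S. Khot, S. Kopparty, S. Sachdeva, D. Thiruvenkatachari, Near-optimal approximation algorithm for simultaneous Max-Cut, in: Proceedings of SODA, 2018; arXiv:1801.04497.

[5] A. Bhangale, S. Kopparty, S. Sachdeva, Simultaneous approximation of constraint satisfaction problems, in: Proceedings of ICALP, 2015; arXiv:1407.7759.

[6] I. Dinur, E. Mossel, O. Regev, Conditional hardness for approximate coloring, SIAM J. Comput. 39 (2009) 843–873; theorem numbering as in arXiv:cs/0504062.

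[7] U. Feige, M. Langberg, The RPR² rounding technique for semidefinite programs, J. Algorithms 60 (2006) 1–23.

[8] M.X. Goemans, D.P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, J. ACM 42 (1995) 1115–1145.

[9] S. Khot, On the power of unique 2-prover 1-round games, in: Proceedings of STOC, 2002, pp. 767–775.

[10] S. Khot, G. Kindler, E. Mossel, R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, SIAM J. Comput. 37 (2007) 319–357.

[11] E. Mossel, R. O'Donnell, K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, Ann. of Math. 171 (2010) 295–341.

[12] R. O'Donnell, Y. Wu, An optimal SDP algorithm for Max-Cut, and equally optimal Long Code tests, in: Proceedings of STOC, 2008, pp. 335–344.

[13] OpenAI, The Unique Games Theorem, preprint, September 2026, github.com/openai/math.

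[14] R.L. Plackett, A reduction formula for normal multivariate integrals, Biometrika 41 (1954) 351–360.

[15] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, in: Proceedings of STOC, 2008, pp. 245–254.

[16] J. Salem, R. Tate, S. Eidenbenz, Stochastic advantage in minimax group-fair combinatorial optimization, arXiv:2410.02589.
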